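# Under Time-Varying Traffic, Throughput Based User Association Guarantees Exactly Half of Capacity and a Logarithmic Rule Guarantees Full Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract**—A user arriving at a millimeter wave (mmWave) network can easily learn its data rate to each base station (BS) and the number of users already there. We determine how much capacity is guaranteed by association policies that maximize the data rate divided by a function $g$ of the congestion. The network has any finite number of BSs, radio frequency chains and rate vectors. BSs share time equally, links and associations are fixed during a transfer, and file sizes have any distribution with finite mean. Let $g$ be nondecreasing, unbounded and regularly varying with index $\alpha$. We prove that the policy is stable under all Poisson traffic, constant or time-varying, whose load stays below a fixed fraction $\rho<1/(1+\alpha)$ of capacity. For every larger fraction, some network and some deterministic time-varying traffic make it unstable. Thus the Throughput based policy guarantees exactly half of capacity, while a logarithmic policy that uses the same information is stable at every load below one. The SNR based, Load based and Mixed policies guarantee no positive fraction. We also show that, with constant arrival rates and files of equal size, the Throughput based policy can be unstable strictly inside the capacity region of a network with two BSs.

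**Index Terms**—mmWave networks, user association, stability, processor sharing, Lyapunov function.

## I. Introduction

In an mmWave network, the links from a user to nearby BSs can have very different data rates, since some are Line of Sight and others are blocked. Sending the user over a weak link relieves a crowded BS but consumes more airtime. A user association policy has to make this trade-off online and with little information.

Gupta, Singh and Kasbekar [1] compared four such policies: Signal to Noise Ratio (SNR) based, Load based, Throughput based and Mixed. Their analysis covers two data rates and exponential file sizes. For the Throughput based policy it covers two BSs and a few parameter values. In their simulations this policy was the best of the four, and it was nearly maximally stable wherever it was compared with capacity. Three questions remain. Is it maximally stable? If not, how much can it lose? Can an equally simple policy avoid the loss?

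In this paper, we address these questions for arbitrary finite networks with equal time sharing, fixed links and no handover. The *guarantee* of a policy is the supremum of the loads at which it is stable in every network, under constant or time-varying Poisson traffic. Our results are the following.

1. **The Throughput based policy is not maximally stable.** It is unstable at a load below one in a network with two BSs, constant arrival rates and files of equal size (Theorem 1).
2. **Its guarantee is exactly $1/2$**, for every file size distribution with finite mean. More generally, dividing the data rate by the $\alpha$-th power of the congestion, with $\alpha>0$, guarantees exactly $1/(1+\alpha)$ (Theorems 2 and 3). The examples that show tightness use time-varying traffic. The other three policies of [1] have guarantee zero (Theorem 4).
3. **Dividing the data rate by one plus the logarithm of the congestion gives guarantee $1$**, again for every file size distribution with finite mean (Theorem 2). This policy needs no knowledge of arrival rates, file sizes or the links of other users.

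Section II reviews earlier work and Section III defines the model and the policies. Section IV treats two BSs and Section V treats an arbitrary number. Section VI concludes, and all proofs are in the Appendix.

## II. Related Work

The policies of [1] have counterparts in the study of 802.11 networks in [2], where the users of an access point receive equal throughputs. The distributed algorithm of [3] optimizes association by repeatedly broadcasting measured utilizations. Our policies act on instantaneous user counts.

In queueing terms, the problem is routing to processor sharing servers when service times depend on both the user and the server. Foss and Chernova [4] and Bramson [5] proved stability of subcritical join-the-shortest-queue networks when service times depend on only one of the two. Bramson points out that a short queue may hide a large workload, and shows that this causes no instability in those cases.

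When service times depend on both, Stolyar's MinDrift rule [6] is optimal in heavy traffic under complete resource pooling. A recent rule of the same type is proved throughput optimal in [7]. These rules use workloads, or queue lengths weighted by service times. To our knowledge, no policy using only the arriving user's rates and the unweighted counts was known to be maximally stable for general rates and file sizes. Our comparison with a static split of the traffic is the usual one for such rules. Stability under changing traffic has been studied for MaxWeight in [8].

Natural policies are known to fail in other models. Examples are a many-server load balancing rule that is locally unstable [9], and MaxWeight in multihop networks [10]. A factor of two also appears for learning queues that compete for servers [11], and as the extra speed that round robin needs to be competitive for total flow time [12]. The latter is the closest to our constant, although it concerns delay on one machine, where stability is not at issue.

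Our Lyapunov function weights residual work by rank, an idea from competitive scheduling [13], [14]. Lemma 3 uses the half-relaxed limits of Barles and Perthame [15].

## III. System Model and User Association Policies

### A. Network and Traffic Model

There are $B$ BSs, and BS $i$ has $m_i$ radio frequency (RF) chains. Users belong to finitely many classes. A class $k$ user has data rate $r_{ki}\ge0$ to BS $i$, where zero means out of range, and it has at least one BS in range.

File sizes are independent copies of a positive random variable $S$, with distribution $F$ and mean normalized to $1$. They are independent of the arrivals and are not seen by the policy. A class $k$ user who joins BS $i$ needs *airtime* $S/r_{ki}$ and stays there until it has been served. As in [1], when BS $i$ has $X_i$ users, each receives airtime at rate $\min(1,m_i/X_i)$. We write $|X|=\sum_iX_i$.

The system starts empty. The classes arrive as independent Poisson processes with deterministic rates $\lambda_k(t)$. The traffic has *load at most* $\rho$ if, for each $t$, there are probabilities $p_{ki}(t)$, with $\sum_ip_{ki}(t)=1$ and supported on the BSs in range, such that

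$$\sum_k\frac{\lambda_k(t)p_{ki}(t)}{r_{ki}}\le\rho\, m_i\qquad\text{for all } i. \tag{1}$$

For constant rates, the loads below one form the interior of the capacity region.

The system is *stable* if

$$\lim_{n\to\infty}\ \sup_{T>0}\ \frac1T\int_0^T P(|X(t)|>n)\,dt=0 .$$

It is *unstable* if $\liminf_{t\to\infty}|X(t)|/t>0$ with positive probability. An unstable system is not stable.

Fix $F$. A policy is *maximally stable* if it is stable in every network under all constant traffic of load below one. Its *guarantee* is the supremum of the $\rho\le1$ such that it is stable in every network under all traffic of load at most $\rho$.

### B. User Association Policies

A user who joins BS $i$ is initially slowed down by the factor $\ell_i=\max(1,(X_i+1)/m_i)$. A *price* is a nondecreasing function $g:[1,\infty)\to(0,\infty)$. Under the *$g$-policy*, a class $k$ user joins a BS that maximizes

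$$r_{ki}/g(\ell_i), \tag{2}$$

with ties broken uniformly at random. A price has *index* $\alpha\ge0$ if $g(c\ell)/g(\ell)\to c^\alpha$ as $\ell\to\infty$, for every $c>0$. By monotonicity, this convergence is uniform for $c$ in compact subsets of $(0,\infty)$.

**SNR Based Policy:** $g(\ell)=1$.

**Throughput Based Policy:** $g(\ell)=\ell$, which has index $1$.

**Mixed Policy:** $g(\ell)=1/(\theta+1/\ell)$ with $\theta>0$. This maximizes the throughput plus $\theta$ times the data rate.

**Load Based Policy:** the user joins a BS in range with the fewest users, with ties broken uniformly. This is not a $g$-policy.

**Logarithmic Policy:** $g(\ell)=1+\ln\ell$, which is unbounded and has index $0$. This policy is not considered in [1].

## IV. Stability Analysis of User Association Policies: Two Base Stations

Our first result shows that capacity can be lost in the smallest network that offers a choice.

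**Theorem 1.** *Let $g$ have index $\alpha>0$, and let all files have the same size. There is a network with two BSs, one RF chain per BS and four classes, together with constant arrival rates of load below one, for which the $g$-policy is unstable. In particular, this holds for the Throughput based policy.*

Intuitively, BS 1 is almost saturated by short transfers. When its count falls to a threshold, long transfers start to join. Their effect on the count builds up slowly, so too many of them are admitted. They later finish together, and the cycle repeats. In each cycle the count dips far enough to attract a class that an efficient split would keep at BS 2. The wasted airtime overloads BS 2. The loss of capacity in this example is small, and we have not optimized it.

## V. Stability Analysis of User Association Policies: Arbitrary Number of Base Stations

The next result bounds the loss in every network.

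**Theorem 2.** *Let $g$ be unbounded with index $\alpha\ge0$, and let $F$ be any distribution with mean $1$. Consider any network and any traffic of load at most $\rho<1/(1+\alpha)$.*

*(a) The $g$-policy is stable.*

*(b) If the arrival rates are constant, the empty state has finite mean return time, so the system is positive recurrent.*

*(c) Under the Throughput based policy, for $\rho<1/2$ and every $T>0$,*

$$\frac1T\int_0^T E|X(t)|\,dt\le\frac{2\rho}{1-2\rho}\sum_im_i .$$

Note that the bound in (c) does not depend on the data rates or on $F$. The constant $1/(1+\alpha)$ cannot be improved for any file size distribution.

**Theorem 3.** *Let $g$ have index $\alpha>0$, let $F$ be any distribution with mean $1$, and let $\rho>1/(1+\alpha)$. There is a finite network, with one RF chain per BS and at most two BSs in range of each user, and there is deterministic time-varying traffic of load at most $\rho$, for which the $g$-policy is unstable.*

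Intuitively, a BS that fills up to $n$ users admits them at an average price of about $g(n)/(1+\alpha)$. It then serves them while displaying the price $g(n)$. Users are therefore drawn onto weak links by prices that do not last. With a logarithmic price, the average price and the final price are asymptotically equal.

The remaining policies of [1] fail even under constant traffic.

**Theorem 4.** *Let $F$ have mean $1$ and let $\rho>0$. For the Load based policy, and for every $g$-policy with bounded $g$, there is a network with constant traffic of load at most $\rho$ in which the policy is unstable.*

**Corollary 1.** *For every $F$ with finite mean, the guarantees are as follows.*

| Policy | Guarantee |
|---|---|
| SNR based, Load based, Mixed | $0$ |
| Throughput based | $1/2$ |
| Any price of index $\alpha>0$ | $1/(1+\alpha)$ |
| Logarithmic | $1$ |

*Among prices that have an index, the $g$-policy is maximally stable for every such $F$ if and only if $g$ is unbounded and has index $0$.*

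The table follows from Theorems 2–4, and the last statement from Theorems 1, 2 and 4.

**Remark 1.** The exact constants are worst cases over networks and time-varying traffic. For constant traffic, we show that the Throughput based policy is stable at loads below $1/2$ and, with equal file sizes, can be unstable at a load below $1$. We do not determine its exact threshold for constant traffic. Nor do we decide whether it is maximally stable with constant traffic and exponential files. The examples in Theorems 1 and 3 are not restricted to two data rates. For the Logarithmic policy we prove stability, but no bound on mean delay.

## VI. Conclusions

We determined the worst-case capacity guarantees of the four policies of [1], and of all prices that have an index, under time-varying Poisson traffic and file sizes with finite mean. The Throughput based policy is the only one of the four with a positive guarantee, which supports the preference for it in [1]. That guarantee is exactly one half, and with equal file sizes the policy can lose capacity even under constant traffic. Replacing the congestion in its formula by a logarithm restores the whole interior of the capacity region, with no extra signalling. The delay of this policy, and its behavior when links change during a transfer, remain to be studied.

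## Appendix

We use two standard observations.

First, at a nonempty BS with one RF chain, define *virtual time* as $\int dt/X(t)$. A user with airtime $A$ stays for exactly $A$ units of virtual time.

Second, let $W(t)$ be the total unfinished airtime and $r_{\min}$ the least positive data rate. For every $L$,

$$W(t)\le L|X(t)|+\sum\,(S/r_{\min}-L)^+,$$

where the sum is over all arrivals up to time $t$. Taking $L$ large and using the strong law gives, almost surely,

$$\liminf_{t\to\infty} W(t)/t>0\ \Longrightarrow\ \liminf_{t\to\infty} |X(t)|/t>0. \tag{3}$$

### Proof of Theorem 1

**Step 1: the limiting dynamics at BS 1.** A *history* is a measurable function $\varphi:[-1,0)\to[5/4,3]$. Given $\beta,D,T$, a *trajectory* is a bounded measurable function $x$ on $[-1,T]$ that equals a history on $[-1,0)$ and satisfies

$$x(\tau)=(1-\beta)\int_{\tau-1}^{\tau}x+\frac\beta4\int_{(\tau-D)^+}^{\tau}vx,\qquad 0\le\tau\le T. \tag{4}$$

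Here $0\le v\le1$, with $v=1$ almost everywhere on $\{x<1\}$ and $v=0$ almost everywhere on $\{x>1\}$.

**Lemma 1.** *There are $\beta\in(0,1/10)$, $D>10$ and $T$ such that every trajectory has times $\tau_1\ge0$ and $\tau_2=\tau_1+D+10\le T$ with*

- $1/2\le x\le3$ *on* $[0,\tau_2]$;
- $x\le1-3\beta/2$ *on* $[\tau_1+2,\tau_1+4]$;
- $x\ge1+\beta/3$ *on* $[\tau_1+9,\tau_2]$;
- $1.4\le x\le2.1$ *on* $[\tau_2-1,\tau_2]$.

*Proof.* All $O(\cdot)$ terms refer to $\beta\to0$ and have absolute constants. We use the comparison principle, a consequence of Gronwall's inequality: the solution of $z(\tau)=c\int_{\tau-1}^\tau z+q(\tau)$, with $c>0$, is nondecreasing in its history and in $q$. Let $\omega=2\beta+O(\beta^2)$ be the positive root of $(1-\beta)(e^\omega-1)=\omega$, and put $T=(\ln3)/\omega+D+10$.

*Decay.* Let $\tau_1$ be the first time at which $x=1$. Before then, $z(\tau)=e^{\omega\tau}x(\tau)$ is the average of $z(\tau-u)$ under the probability density $(1-\beta)e^{\omega u}\ge1/2$ on $u\in[0,1]$. Hence $\frac54e^{-\omega}\le z\le3$, and

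$$\ln(5/4)/\omega-1\le\tau_1\le(\ln3)/\omega .$$

Suppose $z\in[a,a+d]$ on $[t-1,t]$. Then it stays in this range. On a subset of $[t-\frac12,t]$ of measure $\frac14$, it lies on one side of the midpoint, say above. Averaging gives $z\ge a+d/16$ on $[t,t+\frac12]$, and then $z\ge a+d/64$ on $[t,t+1]$. So the oscillation of $z$ shrinks by a factor $63/64$ per unit time.

Now shift time so that $\tau_1=0$. Since the decay lasted for a time of order $1/\beta$, we have $x(\tau)=e^{-\omega\tau}+O(\beta^2)$ on $[-2,0]$. Differentiating (4) gives $x'=-2\beta+O(\beta^2)$ on $[-1,0]$.

*Dip.* Let $Y=x'/\beta$. Almost everywhere on $[0,D]$,

$$Y(\tau)=(1-\beta)\int_{\tau-1}^\tau Y+\frac{v(\tau)x(\tau)}4. \tag{5}$$

On $[0,10]$, Gronwall's inequality gives $Y=O(1)$ and $x=1+O(\beta)$. Every function $\tau/2+c$ solves $Y(\tau)=\int_{\tau-1}^\tau Y+1/4$. Since $v\le1$, comparison gives $Y\le-3/2+\tau/2+O(\beta)$, so

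$$(x-1)/\beta\le-\tfrac32\tau+\tfrac14\tau^2+O(\beta)\tau\qquad\text{on }[0,10].$$

Thus $x\le1-3\beta/2$ on $[2,4]$, and the first return of $x$ to $1$ occurs at a time $w\ge6-O(\beta)$.

On $(0,w)$ we have $v=1$, so comparison also gives $Y\ge-2+\tau/2-O(\beta)$. Hence $w\le8+O(\beta)$, and $Y\ge1/2-O(\beta)$ on $[w-1,w]$.

*Rise.* By (5), $Y(\tau)\ge(1/2-O(\beta))e^{-\omega(\tau-w+1)}$ on $[w,D]$. So $x$ increases strictly there, $v=0$ there, and $x(9)\ge1+\beta/3$.

On $[w,D]$ the last term of (4) is the constant $H=\frac\beta4\int_0^wx$. For small $\beta$ we have $H/\beta\in[1.49,2.01]$. The maximum of $|x-H/\beta|$ over a unit interval shrinks by a factor $1-\beta$ per unit time. Having fixed a small $\beta$, choose $D$ so large that $x\in[1.45,2.05]$ on $[D-1,D]$.

On $[D,D+10]$, comparison gives $x\ge1.45e^{-11\omega}\ge1.4$. So $v=0$ there, the last term of (4) is at most $H$, and $x\le2.05$. ∎

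**Step 2: robustness.** Let $0<\eta<1/2$. An *$\eta$-trajectory* is a nonnegative bounded measurable function $x$ on $[-1,T]$ that begins with a history, together with a nondecreasing function $U$ that vanishes on $(-\infty,0]$. For all $0\le\sigma\le\tau\le T$ they must satisfy:

1. $\left|x(\tau)-(1-\beta)\int_{\tau-1}^\tau x-U(\tau)+U(\tau-D)\right|\le\eta$.
2. $U(\tau)-U(\sigma)\le\frac\beta4\int_\sigma^\tau x+\eta$.
3. If $x\le1-\eta$ on $[\sigma,\tau]$, then $U(\tau)-U(\sigma)\ge\frac\beta4\int_\sigma^\tau x-\eta$.
4. If $x\ge1+\eta$ on $[\sigma,\tau]$, then $U(\tau)=U(\sigma)$.

By comparison and Gronwall's inequality, for small $\eta$,

$$0<e^{-\omega(T+1)}-\eta/\beta\le x\le4e^T. \tag{6}$$

These bounds hold on any initial part of $[0,T]$ on which conditions 1 and 2 hold.

Take any sequence of $\eta$-trajectories with $\eta\to0$. By (6) and conditions 1 and 2, both $x$ and $U$ are within $O(\eta)$ of equi-Lipschitz functions on $[0,T]$. Along a subsequence they therefore converge uniformly, and the histories converge weak*. By conditions 1–4 the limit is a trajectory, with $U'=\beta vx/4$.

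Hence we can fix $\eta\le\beta/10$ such that (6) holds and every $\eta$-trajectory is within $\beta/10$ of some trajectory, uniformly on $[0,T]$.

**Step 3: the network.** Put

$$C=4Te^T+1,\qquad\delta=\eta/(4C),\qquad f=\delta/(2C).$$

Choose an integer $M\ge250C/\eta$ with $M^\alpha\ge D$. Let $\xi_1=1$, $\xi_2=1-\beta$ and $b_k=D(\xi_k/M)^\alpha\le1$. The classes are as follows, each data rate being the reciprocal of the airtime.

| Class | Airtime at BS 1 | Airtime at BS 2 | Arrival rate |
|---|---|---|---|
| 0 | $1$ | out of range | $1-\beta$ |
| 1 | $D$ | $b_1$ | $\beta/4$ |
| 2 | $D$ | $b_2$ | $\delta$ |
| 3 | out of range | $1$ | $\lambda_3$ |

Let $\gamma=(b_1-b_2)f/2>0$, and define $\lambda_3\in(0,1)$ by

$$\lambda_3+b_1(\beta/4-\beta/D)+b_2\delta=1-\gamma. \tag{7}$$

Send class 1 users to BS 1 at a rate slightly below $\beta/D$, and send all other users of classes 1 and 2 to BS 2. By (7), this split shows that the load is below one.

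**Step 4: the initial state.** Call a time *ready* if the following holds with $n=X_2/M$. BS 1 holds only class 0 users, and there is a history $\varphi$ such that, for every $u\in[0,1]$, the number of these users with residual airtime above $u$ is within $\eta n/2$ of $n(1-\beta)\int_{u-1}^0\varphi$.

Say that $N$ users are *evenly spread* if the $j$-th smallest residual airtime lies in $((j-1)/N,j/N)$ for every $j$. For a large integer $n_0$, consider the states with $Mn_0$ evenly spread class 3 users at BS 2, $\lfloor2(1-\beta)n_0\rfloor$ evenly spread class 0 users at BS 1, and no other users. These states are ready, with $\varphi=2$.

The empty system is in such a state at time $Mn_0$ with positive probability. Indeed, residuals $u_1<\dots<u_N<1$ are produced by $N$ arrivals with successive gaps $j(u_{j+1}-u_j)$, followed by a wait of $N(1-u_N)$. So an open set of arrival patterns suffices. Restart the clock in such a state.

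Let $\zeta>0$ be small, and then take $n_0$ large. By the strong law, with positive probability the number of class $k$ arrivals in $[0,t]$ is within $\zeta(n_0+t)$ of its mean, for all $k$ and all $t$. The rest of the argument is deterministic on this event. We write $e(t)$ for any error bounded by a constant times $\zeta(n_0+t)$, where the constant does not depend on $\zeta$ or $n_0$.

**Step 5: induction over cycles.** We construct ready times $0=t_0<t_1<\cdots$. With $n_j=X_2(t_j)/M$, each cycle $[t_j,t_{j+1}]$ will satisfy:

- $n_j\le t_{j+1}-t_j\le Cn_j$, and $X_2\ge Mn_j/2$ throughout the cycle;
- at least $f(t_{j+1}-t_j)$ class 2 users join BS 1 during the cycle.

Suppose this has been done up to $t=t_j$. Write $n=n_j$ and $X^*=\max_{s\le t}X_2(s)$. Let $W_i$ be the unfinished airtime at BS $i$.

*BS 2 has grown.* For $s\le t$, let $A_k$ count the class $k$ users who join BS 1 in $(s,t]$. Since $t$ is ready, $W_1(t)\le4n$. BS 1 serves at rate at most one, so

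$$A_1+A_2\le\beta(t-s)/D+n+e(t).$$

By the induction hypothesis, $A_2\ge f(t-s-CX^*/M)$. The airtime brought to BS 2 in $(s,t]$ is at least

$$(\lambda_3+b_1\beta/4+b_2\delta)(t-s)-b_1(A_1+A_2)+(b_1-b_2)A_2-e(t).$$

All airtimes at BS 2 are at most $1$, and $(2C+1)/M\le1/100$. Using (7), we get

$$X_2(t)\ge W_2(t)\ge W_2(s)+\gamma(t-s)-X^*/100-e(t). \tag{8}$$

Taking $s=0$ and using $X^*\ge n_0$ gives $X^*\ge\gamma(n_0+t)/4$ for small $\zeta$.

Next consider the users at BS 2 with residual airtime at most $u$, at any time $s\le t$. Within each class, those who arrived after time $0$ did so in a window of virtual length at most $u$. Such a window has real length at most $uX^*$, and the arrival rates of classes 1–3 add up to at most $2$. The initial users contribute at most $uX^*+2$. Hence

$$\#\{\text{users at BS 2 with residual airtime}\le u\}\le3uX^*+e(t). \tag{9}$$

Choose $s$ with $X_2(s)=X^*$. Taking $u=1/12$ in (9) gives $W_2(s)\ge X^*/16-e(t)$. For small $\zeta$, (8) now yields

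$$Mn=X_2(t)\ge X^*/20\ge\gamma(n_0+t)/80. \tag{10}$$

In particular $n\ge n_0/20$. Also, all errors up to time $t+Cn$ are as small a fraction of $n$ as we wish, by one choice of $\zeta$ that works for all $j$.

*BS 2 is nearly constant on $[t,t+Cn]$.* While $X_2\ge Mn/2$, its virtual time advances by at most $2C/M$ in this interval. By (9) and (10), at most $121Cn$ of the users present at time $t$ leave. At most $3Cn$ users arrive. Therefore

$$|X_2-Mn|\le\eta Mn/2\qquad\text{on }[t,t+Cn].$$

Since $g$ has index $\alpha>0$ and $n$ is large, a user of class $k\in\{1,2\}$ joins BS 1 when $X_1/n\le\xi_k-\eta$. It joins BS 2 when $X_1/n\ge\xi_k+\eta$.

*BS 1 completes a cycle.* Let $\tau$ be the virtual time of BS 1, measured from $t$. Put $x(\tau)=X_1/n$, preceded by the history from the ready state. Let $nU(\tau)$ count the class 1 users admitted to BS 1 since $t$.

A virtual interval $[\sigma,\tau]$ has real length $n\int_\sigma^\tau x$. Class 0 users stay for one unit of virtual time, and class 1 users for $D$ units. At most $\delta Cn+e(t+Cn)<\eta n/3$ class 2 users arrive. So conditions 1–4 of Step 2 hold as long as $\tau\le T$, BS 1 is nonempty, and real time is at most $t+Cn$. By (6), BS 1 does not empty, and $\tau$ reaches $T$ before time $t+Cn$. Thus $(x,U)$ is an $\eta$-trajectory.

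Take $\tau_1,\tau_2$ from Lemma 1 for a trajectory within $\beta/10$ of $x$. Let $t_{j+1}$ be the real time corresponding to $\tau_2$. Then $n\le t_{j+1}-t_j\le Cn$.

On $[\tau_1+2,\tau_1+4]$ we have $0.4\le x\le\xi_2-\eta$. Hence at least $\delta n/2\ge f(t_{j+1}-t_j)$ class 2 users join BS 1.

On $[\tau_1+9,\tau_2]$, an interval longer than $D$, we have $x\ge1+\eta$. So no user of class 1 or 2 remains at BS 1 at time $t_{j+1}$. This time is ready, with history $\varphi(u)=(n/n_{j+1})\,x(\tau_2+u)\in[5/4,3]$.

This completes the induction. By (10) and the properties of the cycles, $t_j\to\infty$ and $\liminf_{t\to\infty} X_2(t)/t>0$. ∎

### Proof of Theorem 2

**Proof of part (a).** Put $g_i(n)=g(\max(1,n/m_i))$ and $G_i(n)=\sum_{l=1}^ng_i(l)$. Let $N_i(u)$ be the number of users at BS $i$ with residual airtime above $u$. Consider the Lyapunov function

$$V=\sum_i\int_0^\infty G_i(N_i(u))\,du .$$

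Between arrivals, all residual airtimes at BS $i$ fall at the same rate. So the $i$-th term of $V$ decreases at rate

$$d_i(X_i)=\min(1,m_i/X_i)\,G_i(X_i),\qquad d_i(0)=0 .$$

A user who joins BS $i$ with airtime $A$ increases $V$ by

$$\int_0^Ag_i(N_i(u)+1)\,du\le A\,g_i(X_i+1).$$

For class $k$, the mean of this bound is $g_i(X_i+1)/r_{ki}$, which is exactly the quantity that rule (2) minimizes. A minimum is at most an average. By (1), arrivals therefore increase $V$ at mean rate at most

$$\sum_k\lambda_k(t)\sum_ip_{ki}(t)\frac{g_i(X_i+1)}{r_{ki}}\le\rho\sum_im_i\,g_i(X_i+1).$$

The arrival rates are bounded by (1), $ES=1$, and $g$ grows at most polynomially, so all expectations over finite intervals are finite. Since $V(0)=0$ and $V(T)\ge0$,

$$\int_0^TE\sum_ih_i(X_i(t))\,dt\le0,\qquad\text{where }h_i(n)=d_i(n)-\rho\, m_i\,g_i(n+1). \tag{11}$$

By dominated convergence, as $n\to\infty$,

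$$\frac{G_i(n)}{n\,g_i(n+1)}=\int_0^1\frac{g_i(\lceil un\rceil)}{g_i(n+1)}\,du\longrightarrow\int_0^1u^\alpha du=\frac1{1+\alpha}.$$

Hence $h_i(n)\ge c\,g_i(n+1)-c'$ for some $c,c'>0$. By (11), the time average of $E\,g_i(X_i+1)$ is bounded uniformly in $T$. Since $g$ is unbounded, Markov's inequality gives stability.

**Proof of part (b).** Let $\Lambda$ be the total arrival rate. Choose $n$ such that the time average of $P(|X|>n)$ is at most $1/4$.

While $|X|\le n$, every user is served at rate at least $1/n$. So a user with airtime $A$ spends at most $n(A-L)^+$ time in such states with residual airtime above $L$. Choose $L$ with $n\Lambda E(S/r_{\min}-L)^+\le1/4$.

With time-averaged probability at least $1/2$, the system then has at most $n$ users, all with residual airtime at most $L$. From such a state it is empty $nL$ time units later with probability at least $e^{-\Lambda nL}$. So the expected fraction of time spent empty has a positive lower limit.

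The system regenerates when it becomes empty, and each empty period has mean $1/\Lambda$. By the renewal reward theorem, the mean time between regenerations is finite.

**Proof of part (c).** Here $g_i(n)=\max(1,n/m_i)$. If $n<m_i$, then $h_i(n)=n-\rho m_i$. If $n\ge m_i$, then $G_i(n)\ge n(n+1)/(2m_i)$, so $h_i(n)\ge(\frac12-\rho)(n+1)$. In both cases $h_i(n)\ge(\frac12-\rho)n-\rho m_i$. Substituting in (11) gives the bound. ∎

### Proof of Theorem 3

We first design an input for one BS, under which most airtime arrives when the count is low. We then run shifted copies of this input on many BSs.

Write $\bar F=1-F$. For $s>0$, let $k_s(u)=\bar F(u/s)/s$ for $u\ge0$ and $k_s(u)=0$ for $u<0$. This is a probability density. The symbol $*$ denotes convolution on the real line.

**Lemma 2.** *For every $\rho'>1/(1+\alpha)$ there are $s_1,\dots,s_K>0$ and nonnegative $1$-periodic step functions $v_1,\dots,v_K$ such that $y=\sum_jk_{s_j}*v_j$ is continuous and positive, and*

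$$\int_0^1y^\alpha\sum_jv_j<\rho'\int_0^1y^{1+\alpha}. \tag{12}$$

*Proof.* Work on the circle of length one, and let $\delta=1/K$. We choose $(s_j,v_j)$ successively so that, with $y_j=k_{s_j}*v_j$:

- $y_j\le1+\delta$ everywhere, and $\left|\int_0^1v_j-1\right|\le\delta$;
- $y_j\le\delta$ on the supports of $v_1,\dots,v_{j-1}$;
- the support of $v_j$ has measure at most $\delta/(2K)$.

Let $E$ be the union of the earlier supports. Take an open neighborhood $E'$ of $E$ that is a finite union of arcs and has measure below $\delta$. Let $\bar v$ be the indicator of the complement of $E'$. Then $k_s*\bar v\le1$ everywhere. For $s=s_j$ small enough, $k_s*\bar v\le\delta/2$ on $E$.

Let $c$ be the $1$-periodic function that equals $2K/\delta$ on $[0,\delta/(2K)]$ and vanishes on the rest of the period. Put $v_j(\tau)=\bar v(\tau)c(L\tau)$. As the integer $L$ grows, $v_j$ stays bounded and converges weak* to $\bar v$. Translation is continuous in $L^1$, so $y_j\to k_{s_j}*\bar v$ uniformly. A large $L$ therefore gives all three properties. For $j=1$ we take $\bar v=1$, so we may also assume $y_1\ge1/2$.

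On the support of $v_j$ we have $y\le j(1+\delta)+(K-j)\delta=j+1$. So

$$\int_0^1y^\alpha\sum_jv_j\le(1+\delta)\sum_{j=1}^K(j+1)^\alpha .$$

Also $\int_0^1y\ge K-1$, so $\int_0^1y^{1+\alpha}\ge(K-1)^{1+\alpha}$ by Jensen's inequality. The ratio of the two bounds tends to $1/(1+\alpha)$ as $K\to\infty$. ∎

**A growing solution.** Fix $\rho'$ with $1/(1+\alpha)<\rho'<\rho$, and apply Lemma 2. For small $\kappa>0$, put $R=e^\kappa$ and

$$y_\kappa(\tau)=\sum_j\int_0^\infty e^{-\kappa u}k_{s_j}(u)v_j(\tau-u)\,du .$$

Then $y_\kappa\to y$ uniformly as $\kappa\to0$. Define functions $x$ and $\lambda_j$ of real time $t>0$ by

$$t(\tau)=\int_{-\infty}^\tau e^{\kappa\sigma}y_\kappa(\sigma)\,d\sigma,\qquad x(t(\tau))=e^{\kappa\tau}y_\kappa(\tau),\qquad\lambda_j(t(\tau))=\frac{v_j(\tau)}{s_j\,y_\kappa(\tau)} .$$

Since $t(\tau+1)=R\,t(\tau)$, we have $x(Rt)=Rx(t)$ and $\lambda_j(Rt)=\lambda_j(t)$. The function $x$ is continuous and positive, and each $\lambda_j$ is bounded and piecewise continuous.

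For a positive function $z$, define

$$\tau_z(\sigma,t)=\int_\sigma^t\frac{du}{z(u)},\qquad\Phi z(t)=\sum_j\int_0^t\lambda_j(\sigma)\,P\big(s_jS>\tau_z(\sigma,t)\big)\,d\sigma .$$

The substitution $dt=x\,d\tau$ shows that $x=\Phi x$.

Let $a=\sum_js_j\lambda_j$ be the rate at which airtime arrives. Over one period, $t$ and $e^{\kappa\tau}$ vary by the factor $R$, which tends to $1$. So for small $\kappa$, (12) gives

$$\int_1^Ra(t)\left(\frac{x(t)}t\right)^{\alpha}\frac{dt}t<\rho'\int_1^R\left(\frac{x(t)}t\right)^{\alpha}\frac{dt}t. \tag{13}$$

Fix such a $\kappa$.

**Lemma 3.** *Feed an isolated BS that has one RF chain with independent Poisson streams of rates $\lambda_j(t)$ and airtimes $s_jS$. Then $X(t)/x(t)\to1$ almost surely.*

*Proof.* For $z$ with $z(t)/t$ bounded above and away from zero, let

$$\Psi z(t)=\sum_j\int_0^t\lambda_j(\sigma)\,E\min\big(s_jS,\tau_z(\sigma,t)\big)\,d\sigma=\int_0^t\frac{\Phi z(u)}{z(u)}\,du .$$

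The second equality is Fubini's theorem. Note that $\Phi$ is nondecreasing in $z$ and $\Psi$ is nonincreasing in $z$.

We have $\Psi x(t)=t$. Since $\Phi x(t)>0$, it follows that $\int_0^ta>t$. By continuity and scaling, $\int_0^ta\ge(1+c)t$ for some $c>0$. The strong law and (3) then show that, almost surely, $X(t)/t$ is eventually bounded above and away from zero.

Put $X^n(u)=R^{-n}X(R^nu)$. Let $x^+(t)$ and $x^-(t)$ be the upper and lower limits of $X^n(u)$ as $n\to\infty$ and $u\to t$. A user who arrives at time $R^n\sigma$ is present at time $R^nu$ exactly when its airtime exceeds $\tau_{X^n}(\sigma,u)$. For $0<\sigma<t$, Fatou's lemma gives

$$\tau_{x^+}(\sigma,t)\le\liminf\tau_{X^n}(\sigma,u)\le\limsup\tau_{X^n}(\sigma,u)\le\tau_{x^-}(\sigma,t).$$

These functions are monotone in $\sigma$. Divide $(0,t)$ into short intervals. Apply the strong law to the number of stream $j$ arrivals in each scaled interval whose airtime exceeds a given level. Rational endpoints and levels suffice, so one null set covers all cases. Refining the partition gives

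$$x^+\le\Phi x^+,\qquad x^-\ge\Phi x^- .$$

Atoms of $F$ affect only countably many $\sigma$, since $\tau_{x^\pm}$ is strictly monotone in $\sigma$.

Let $\bar z=\max(x,x^+)$ and $\underline z=\min(x,x^-)$. By monotonicity, $\bar z\le\Phi\bar z$ and $\underline z\ge\Phi\underline z$. Hence

$$t\le\Psi\bar z(t)\le\Psi\underline z(t)\le t .$$

So the integrands defining $\Psi\bar z(t)$ and $\Psi\underline z(t)$ agree almost everywhere. For $p\le q$, the equality $E\min(s_jS,p)=E\min(s_jS,q)$ forces $p=q$ or $P(s_jS>p)=0$. In both cases $P(s_jS>p)=P(s_jS>q)$.

Therefore $\Phi\bar z=\Phi\underline z$, and so $\bar z\le\underline z$. Thus $x^+=x^-=x$, which means that $X^n\to x$ uniformly on $[1,R]$. ∎

**The network.** For $i=1,\dots,B$, let

$$x_i(t)=R^{-i/B}x(R^{i/B}t),\qquad\lambda_{ij}(t)=\lambda_j(R^{i/B}t),\qquad a_i=\sum_js_j\lambda_{ij}.$$

By scaling, Lemma 3 also holds for $x_i$ and the rates $\lambda_{ij}$. After normalization, $\sum_ia_ix_i^\alpha$ and $\sum_ix_i^\alpha$ are Riemann sums for the two integrals in (13). The integrands are piecewise continuous and periodic in $\ln t$, so the sums converge uniformly in $t$. Fix $B$ so large that

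$$\sum_ia_i(t)x_i(t)^\alpha\le\rho'\sum_ix_i(t)^\alpha\qquad\text{for all }t>0. \tag{14}$$

Choose $\varepsilon>0$ with $(1+\varepsilon)^2\rho'\le\rho$. Let $q_{il}(t)$ be the least integer power of $1+\varepsilon$ that is at least $(1+\varepsilon)(x_i(t)/x_l(t))^\alpha$. These numbers lie in a finite set $Q$. Put $\pi_l=x_l^\alpha/\sum_ix_i^\alpha$.

There are $B$ BSs, each with one RF chain, and two kinds of classes.

- Class $(i,j)$ has data rate $1/s_j$ to BS $i$ and no other link. It arrives at rate $\lambda_{ij}(t)\pi_i(t)$.
- For $l\ne i$ and $q\in Q$, class $(i,j,l,q)$ has data rate $1/s_j$ to BS $i$ and $1/(s_jq)$ to BS $l$. It arrives at rate $\lambda_{ij}(t)\pi_l(t)$ when $q=q_{il}(t)$, and at rate zero otherwise.

Send every user of class $(i,j,l,q)$ to BS $l$. By (14), airtime then arrives at BS $l$ at rate

$$\pi_l\Big(a_l+\sum_{i\ne l}a_iq_{il}\Big)\le(1+\varepsilon)^2\,\frac{\sum_ia_ix_i^\alpha}{\sum_ix_i^\alpha}\le\rho .$$

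So the traffic has load at most $\rho$.

**Instability.** Consider a reference system in which every user of class $(i,j)$ or $(i,j,l,q)$ is forced to join BS $i$. BS $i$ then receives streams of rates $\lambda_{ij}$, so $X_i/x_i\to1$ almost surely by Lemma 3. Since $g$ has index $\alpha$, almost surely for all large $t$ and all $i\ne l$,

$$g(X_i+1)<q_{il}(t)\,g(X_l+1). \tag{15}$$

Under (15), the forced choice is the unique choice of the $g$-policy. Fix $t_0$ such that, with positive probability, (15) holds for all $t\ge t_0$.

In the actual system, use the above traffic from time $t_0$ on. Before $t_0$, let only the classes $(i,j)$ arrive, at a positive constant rate small enough to keep the load at most $\rho$.

Mark each arrival before $t_0$ by its pair $(i,j)$ and its file size. The law of these marked arrivals in the reference system is absolutely continuous with respect to their law in the actual system. Indeed, both are Poisson processes of finite mean, and the actual intensity is positive. Arrivals after $t_0$ are independent of earlier ones and have the same law in both systems.

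So, with positive probability, the actual system follows a reference path on which (15) holds for all $t\ge t_0$ and $X_i/x_i\to1$. On this event $\liminf_{t\to\infty}|X(t)|/t>0$. ∎

### Proof of Theorem 4

All BSs below have one RF chain.

Suppose $g\le g_\infty$, and put $\varepsilon=g(1)/(2g_\infty)$. Take one class with arrival rate $2$, data rate $1$ to BS 1, and data rate $\varepsilon$ to each of $N$ other BSs. The load is $2/(1+N\varepsilon)$, which is at most $\rho$ for large $N$. By (2), every user joins BS 1. Airtime arrives there at rate $2$, so the system is unstable by (3).

For the Load based policy, take two BSs and two classes with rate vectors $(1,\varepsilon)$ and $(\varepsilon,1)$, each arriving at rate $3\varepsilon$. The load is at most $3\varepsilon$, which is at most $\rho$ for small $\varepsilon$. The BS chosen is independent of the arriving user's class. So the airtimes are independent and identically distributed, with mean $(1+1/\varepsilon)/2$. Airtime arrives at rate $3(1+\varepsilon)>2$, and the system is unstable by (3). ∎
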